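# Intersection Joins by Rounding: A Short Proof of the Equivalence with Equality Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Abo Khamis, Chichirim, Kormpa, and Olteanu showed that a fixed Boolean conjunctive query with intersection joins reduces, with poly-logarithmic overhead, to a disjunction of queries with equality joins. If the query has no self-joins, each disjunct also reduces back to it.

We give a short proof in which one lemma about binary expansions justifies both reductions. The forward reduction shrinks each interval to a single dyadic interval and then inverts the backward reduction. It needs no segment trees, canonical partitions, or induction over the variables. It also yields poly-logarithmically many equality instances, none larger than the input.

The ij-width bound follows from a known algorithm for equality joins. We also prove directly that iota-acyclicity is the absence of Berge cycles of length at least three, and that self-join-free queries with such a cycle are at least as hard as the Boolean triangle query.

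## 1 Introduction

Temporal and spatial relations often store intervals. An intersection join asks that the intervals in several columns have a common point, whereas an equality join asks that the values in these columns coincide. We write IJ and EJ for Boolean conjunctive queries with these two kinds of joins.

This paper gives a simpler proof of the main theorem of Abo Khamis, Chichirim, Kormpa, and Olteanu [1, Theorems 4.13, 4.15, and 5.2]. They associate with each fixed IJ query $Q$ a finite family of EJ queries $Q_\sigma$ and prove the following for databases of size $N$.

* The *forward* reduction maps $Q$ to $\bigvee_\sigma Q_\sigma$ in time $O(N\operatorname{polylog}N)$. Hence $Q$ can be decided in time $O(N^w\operatorname{polylog}N)$, where the *ij-width* $w$ is the largest submodular width of a query $Q_\sigma$.
* If $Q$ has no self-joins, the *backward* reduction maps each $Q_\sigma$ to $Q$ without enlarging the database. Hence lower bounds for $Q_\sigma$ also hold for $Q$.

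The original proof treats the two directions separately. Its forward direction partitions each interval using a segment tree and rewrites the intersection predicate in three stages. It then generates and counts all ways of splitting the bitstrings of the parts, and removes the interval variables by an induction through queries with both kinds of joins. Its backward direction uses a second tree and iterates a second transformation, which has its own correctness proof.

Our starting point is that the backward map is invertible on databases in which each column consists of dyadic intervals of one length. We bring any database into this form by *rounding*. For each column we guess a length and a side, and shrink every interval in the column to its leftmost or rightmost dyadic subinterval of that length. Shrinking creates no solutions, and every solution survives some guess.

The equivalence thus rests on two lemmas of a few lines each: one about the backward map (Lemma 4.2) and one about a point in a single interval (Lemma 4.3). All variables are handled at once. We obtain the same queries $Q_\sigma$ as [1], and hence the same width. Since each guess maps a tuple to at most one tuple, we can also evaluate $Q$ using only EJ instances of size at most $N$.

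### 1.1 Example: The Triangle Query

Consider
$$Q_\triangle=R([A],[B])\wedge S([B],[C])\wedge T([A],[C]),$$
where brackets mark interval variables. Suppose that an $R$-tuple has the $A$-interval $[\frac1{16},\frac{14}{16})$ and a $T$-tuple has the $A$-interval $[\frac{10}{16},\frac{15}{16})$. Both contain $\frac{11}{16}$, which is $0.1011$ in binary.

Guess "length $\frac14$, rightmost" for the $A$-column of $R$ and "length $\frac18$, leftmost" for that of $T$. The two intervals shrink to the numbers that start with $0.10$ and $0.101$, respectively.

After this rounding, *every* $R$-tuple prescribes two bits of the common point and *every* $T$-tuple prescribes three. Call the first two bits $A_1$ and the third bit $A_2$. The intersection join on $A$ is now an equality join on $A_1$. Rounding the other columns gives a query such as
$$\tilde R(A_1,B_1,B_2)\wedge\tilde S(B_1,C_1,C_2)\wedge\tilde T(A_1,A_2,C_1).$$
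The query depends only on how the guessed lengths are ordered for each variable, so eight queries arise.

## 2 Related Work

**Intersection joins.** The closest work is [1]. The theorem, the queries $Q_\sigma$, the encoding of prefixes by several variables, and the backward map all come from there. Our contribution is to derive the forward reduction from the backward map by rounding whole columns. Abo Khamis, Kara, Olteanu, and Suciu [2] reuse the segment-tree reduction, with one interval variable, for query maintenance. Hu et al. [8] study temporal joins, and Tao and Yi [11] study intersection joins under updates. We know of no other proof of the general equivalence.

**Dyadic encodings.** Our tools are familiar. Lemma 4.3 is the observation behind the bound of two nodes per level in a segment tree [10]. Abo Khamis et al. [3] treat tuples of bitstrings as boxes in the output space of a join. Trying all prefix lengths to turn an inequality into equalities is also a known device, used for example by Vassilevska and Williams [12].

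**Acyclicity.** Section 6 uses the idea of finding a join tree as a maximum-weight spanning tree, due to Bernstein and Goodman [6]. The argument there adapts the classical fact that $\beta$-acyclic hypergraphs are $\alpha$-acyclic [7]. We prove what we need of it.

## 3 Preliminaries

This section fixes the notation. Complete proofs of the statements in Sections 4–6 are in the appendix.

*Cells.* For a bitstring $u$, let
$$\operatorname{cell}(u)=[\,0.u,\ 0.u+2^{-|u|}\,).$$
This is the set of numbers in $[0,1)$ whose binary expansion starts with $u$, where expansions ending in all ones are excluded. The *level* of the cell is $|u|$. The empty string gives $[0,1)$. We write $\circ$ for concatenation.

*Queries.* An IJ query $Q=\bigwedge_{e\in\mathcal E}R_e(e)$ has a hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ whose vertices are its variables. We omit their brackets from now on. Hyperedges are non-empty and labelled, so they may repeat. The set $\mathcal E_X$ of hyperedges containing $X$ has size $k_X\ge1$. A *column* is a pair $(e,X)$ with $X\in e$, and $m=\sum_Xk_X$ is the number of columns.

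A database $\mathbf D$ has one relation $R_e$ per hyperedge, and its size is its number of tuples. A tuple $t\in R_e$ assigns a non-empty real interval $t(X)$ to each $X\in e$. It *contains* a point $p\in\mathbb R^{\mathcal V}$ if $p(X)\in t(X)$ for all $X\in e$. A *witness* is a point contained in some tuple of every relation. The query is true on $\mathbf D$ if there is a witness. Equivalently, one can choose a tuple from each relation so that the chosen intervals for each variable intersect.

If $Q$ has self-joins, we first give each atom its own copy of its relation. If $Q$ is self-join-free, the relations $R_e$ can be chosen independently.

An EJ query is true if some assignment of values to its variables agrees with a tuple in each of its relations.

*Orderings.* An *ordering* $\sigma$ numbers, for each $X$, the hyperedges in $\mathcal E_X$ from $1$ to $k_X$. Let $\sigma(e,X)$ be the number given to $e$. Introduce *copies* $X_1,\dots,X_{k_X}$ of each variable $X$ and put
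$$e_\sigma=\{X_i: X\in e,\ i\le\sigma(e,X)\},\qquad Q_\sigma=\bigwedge_{e\in\mathcal E}\tilde R_e(e_\sigma).$$
A relation symbol is identified by the label $e$ together with its schema. Let $\mathcal H_\sigma$ be the hypergraph of the EJ query $Q_\sigma$. These hypergraphs form the set $\tau(\mathcal H)$ of [1].

*Cost model.* The query is fixed and $N\ge2$. We use a RAM with words of $\Theta(\log N)$ bits. Input endpoints may be arbitrary reals, since we only compare them. The values in an EJ input are $O(\log N)$-bit numbers. Any other values can be replaced by their ranks after one sort.

## 4 From Intersections to Equalities

We first read EJ databases as IJ databases. We then round an arbitrary IJ database into ones that arise in this way.

### 4.1 Reading Bitstrings as Intervals

**Definition 4.1 (Decoding).** A tuple $\tilde t$ of bitstrings over $e_\sigma$ *decodes* to the tuple $t$ over $e$ given by
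$$t(X)=\operatorname{cell}\big(\tilde t(X_1)\circ\cdots\circ\tilde t(X_{\sigma(e,X)})\big).$$
For a database $\mathbf B$ of bitstrings for $Q_\sigma$, let $\operatorname{dec}(\mathbf B)$ be the result of decoding every tuple. We call $\mathbf B$ *uniform* if, for each copy $X_i$, all values of $X_i$ in all relations have the same length.

**Lemma 4.2 (Decoding).** *If $Q_\sigma(\mathbf B)$ is true, then $Q(\operatorname{dec}(\mathbf B))$ is true. The converse holds if $\mathbf B$ is uniform.*

The reason is that a satisfying assignment spells out the leading bits of a witness.

### 4.2 Rounding an Interval

**Lemma 4.3 (Rounding).** *Let $I$ be an interval that is a union of cells of level $b$, and let $x\in I$. For some $j\le b$, the point $x$ lies in the leftmost or the rightmost of the level-$j$ cells contained in $I$.*

To apply the lemma, we *normalise* the database. Its $n=O(N)$ distinct finite endpoints cut the line into $2n+1$ pieces, namely these points and the open gaps around them. Each input interval is a union of consecutive pieces. Take the least $b$ with $2^b\ge2n+1$ and replace the $q$-th piece by the $q$-th cell of level $b$.

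Intervals have a common point exactly when they have a common piece, so the answer to $Q$ is unchanged. Normalisation takes one sort, and $b=O(\log N)$.

### 4.3 Forward Reduction

A *guess* $g$ assigns to each column a level in $\{0,\dots,b\}$ and a side, left or right.

> **Algorithm 1.** Normalise $\mathbf D$. Then, for each guess $g$:
>
> 1. **Round.** In each column, replace every interval by the cell of the guessed level inside it that is furthest to the guessed side. Discard a tuple if one of its intervals contains no cell of that level. Call the result $\mathbf D_g$.
> 2. **Sort.** For each $X$, number its columns so that their levels satisfy $j_1\le\dots\le j_{k_X}$, breaking ties arbitrarily. This is the ordering $\sigma_g$.
> 3. **Cut.** A cell in the $i$-th column of $X$ is named by a string of $j_i$ bits. Cut it after positions $j_1,\dots,j_{i-1}$ into values for $X_1,\dots,X_i$, some of which may be empty. Call the resulting database $\mathbf B_g$.
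>
> Return the relation-wise union $\tilde{\mathbf D}=\bigcup_g\mathbf B_g$.

Every value of $X_i$ in $\mathbf B_g$ has length $j_i-j_{i-1}$, where $j_0=0$, and decoding undoes the cuts. Therefore
$$\mathbf B_g\text{ is uniform}\qquad\text{and}\qquad\operatorname{dec}(\mathbf B_g)=\mathbf D_g.\tag{1}$$

**Theorem 4.4 (Forward Reduction).** *For every IJ query $Q$ and database $\mathbf D$ of size $N$, the following are equivalent:*

1. *$Q(\mathbf D)$ is true.*
2. *$Q_{\sigma_g}(\mathbf B_g)$ is true for some guess $g$.*
3. *$\bigvee_\sigma Q_\sigma(\tilde{\mathbf D})$ is true.*

*There are $O(\log^mN)$ guesses, and each $\mathbf B_g$ has size at most $N$. The size of $\tilde{\mathbf D}$ and the running time of Algorithm 1 are $O(N\log^mN)$.*

### 4.4 Complexity of IJ Queries

The *submodular width* $\operatorname{subw}(\mathcal G)$ of a hypergraph $\mathcal G$ is $\max_h\min_{\mathcal T}\max_Bh(B)$. Here $h$ ranges over the monotone submodular set functions with $h(\emptyset)=0$ that are at most $1$ on every hyperedge, $\mathcal T$ over the tree decompositions of $\mathcal G$, and $B$ over the bags of $\mathcal T$.

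As in [1], the width bound relies on the PANDA algorithm [4], which decides any fixed EJ query with hypergraph $\mathcal G$ in time $O(N^{\operatorname{subw}(\mathcal G)}\operatorname{polylog}N)$. The reductions themselves do not use it.

**Definition 4.5 (ij-width [1]).** $\operatorname{ijw}(\mathcal H)=\max_\sigma\operatorname{subw}(\mathcal H_\sigma)$.

**Theorem 4.6 (Upper Bounds).** *If every $Q_\sigma$ can be decided in time $T(N)\ge N$ on databases of size at most $N$, then $Q$ can be decided in time $O(T(N)\log^mN)$. In particular, $Q$ can be decided in time $O(N^{\operatorname{ijw}(\mathcal H)}\operatorname{polylog}N)$.*

**Remark 4.7 (Logarithmic Factors).** The explicit factors in [1] can also be recovered. If normalised intervals intersect, they all contain the largest of their left endpoints. Choose this endpoint as the coordinate of the witness. In a column that supplies it, the guess "level $b$, left" preserves it. Hence it suffices to try the $O(\log^{m-|\mathcal V|}N)$ guesses that make this choice in some column of every variable.

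For $Q_\triangle$ there are $O(\log^3N)$ such guesses. Each gives an EJ triangle query once $A_2,B_2,C_2$ are projected away, and that query takes time $O(N^{3/2})$ [9]. The total is $O(N^{3/2}\log^3N)$, as in [1].

Moreover, a relation of $\mathbf B_g$ with a given schema depends only on its own sides and on the levels $j_1,\dots,j_{\sigma(e,X)}$ for $X\in e$. Since now $j_{k_X}=b$, its union over all guesses has size
$$O\Big(|R_e|\prod_{X\in e}\log^{\min(\sigma(e,X),\,k_X-1)}N\Big).$$
This matches the bound obtained by iterating [1, Lemma 4.10].

## 5 From Equalities to Intersections

The backward reduction needs no further construction. Once its values are written with a common number of bits, every EJ database is uniform, and Lemma 4.2 applies.

**Theorem 5.1 (Backward Reduction).** *Let $Q$ be a self-join-free IJ query and $\sigma$ any ordering. Every database $\mathbf B$ for $Q_\sigma$ can be converted, in constant time per tuple, into a database $\mathbf D$ of the same size such that $Q(\mathbf D)$ is true if and only if $Q_\sigma(\mathbf B)$ is true.*

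*Consequently, for any function $T$, if $Q_\sigma$ requires time $\Omega(T(N))$, then $Q$ cannot be decided in time $o(T(N))$.*

By Theorems 4.6 and 5.1, a self-join-free IJ query has the complexity of its hardest query $Q_\sigma$, up to a poly-logarithmic factor.

## 6 Iota-Acyclicity

We next treat the application of the equivalence to near-linear time [1, Section 6].

A *join tree* is a tree whose nodes are the hyperedges and in which the nodes containing any given vertex are connected. A hypergraph is *$\alpha$-acyclic* if it has a join tree. Yannakakis's algorithm decides EJ queries with such hypergraphs in linear time [13].

A *Berge cycle of length $n$* is a sequence $(e^1,X^1,\dots,e^n,X^n)$ of distinct hyperedges and distinct vertices with $X^i\in e^i\cap e^{i+1}$, where indices are taken modulo $n$.

**Definition 6.1 (Iota-Acyclicity [1]).** $\mathcal H$ is *$\iota$-acyclic* if every $\mathcal H_\sigma$ is $\alpha$-acyclic.

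**Theorem 6.2 (Characterisation).** *$\mathcal H$ is $\iota$-acyclic exactly when it contains no Berge cycle of length at least three.*

**Theorem 6.3 (Dichotomy).** *Let $Q$ be an IJ query with hypergraph $\mathcal H$. If $\mathcal H$ is $\iota$-acyclic, then $Q$ can be decided in time $O(N\operatorname{polylog}N)$. If it is not, and $Q$ is self-join-free, then the Boolean EJ triangle query reduces to $Q$ in linear time.*

In [1, Theorem 6.6], the hardness is phrased as the absence of an $O(N^{4/3-\epsilon})$ algorithm unless the 3SUM conjecture fails. Alman and Vassilevska Williams [5] have since refuted that conjecture for integer inputs. We therefore state only the reduction, which needs no hypothesis, and claim no particular exponent.

## 7 Conclusion and Future Work

On databases with one dyadic level per column, an IJ query is an EJ query on the bits of a witness. Rounding reduces every database to poly-logarithmically many databases of this kind. These two facts give both directions of the equivalence. We leave open whether substantially fewer than $\log^{m-|\mathcal V|}N$ instances of linear size suffice in general.

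## A Missing Details from Section 4

### A.1 Proof of Lemma 4.2

Given a satisfying assignment $a$, put $p(X)=0.a(X_1)\circ\cdots\circ a(X_{k_X})$. Every tuple that agrees with $a$ decodes to a tuple containing $p$. So $p$ is a witness.

Conversely, let $\mathbf B$ be uniform and let $p$ be a witness for $\operatorname{dec}(\mathbf B)$. From the start of the binary expansion of $p(X)$, read off consecutive blocks $a(X_1),\dots,a(X_{k_X})$ of the lengths that these copies have in $\mathbf B$. Every tuple whose decoding contains $p$ agrees with $a$. So $a$ is a satisfying assignment. ∎

### A.2 Proof of Lemma 4.3

Let $C$ be the largest cell with $x\in C\subseteq I$. Its level $j$ is at most $b$. If $C$ were neither the leftmost nor the rightmost level-$j$ cell in $I$, it would have a neighbouring level-$j$ cell in $I$ on each side. With one of them it would form a cell of level $j-1$ inside $I$, contrary to its choice. ∎

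### A.3 Proof of Theorem 4.4

We may assume that $\mathbf D$ is normalised.

$1\Rightarrow2$. Take a witness $p$ and tuples $t_e\in R_e$ that contain it. For each column $(e,X)$, Lemma 4.3 applied to $p(X)\in t_e(X)$ supplies a level and a side. Under this guess $g$, each $t_e$ is rounded to a tuple that still contains $p$. Thus $Q(\mathbf D_g)$ is true, and so is $Q_{\sigma_g}(\mathbf B_g)$ by Equation (1) and Lemma 4.2.

$2\Rightarrow3$. This holds because $\mathbf B_g\subseteq\tilde{\mathbf D}$.

$3\Rightarrow1$. Suppose that $Q_\sigma(\tilde{\mathbf D})$ is true. By Lemma 4.2, decoding the relations used by $Q_\sigma$ gives a database with a witness $p$. By Equation (1), each decoded tuple for $e$ was obtained by shrinking a tuple of $R_e$. So $p$ is a witness for $\mathbf D$.

There are $(2b+2)^m$ guesses, and each maps a tuple to at most one tuple. This takes constant time, since the level-$j$ cells inside $[l,r)$ are those numbered $\lceil2^jl\rceil,\dots,\lfloor2^jr\rfloor-1$, counting from zero. Duplicates are removed in linear time by radix sort. ∎

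### A.4 Proof of Theorem 4.6

Test condition 2 of Theorem 4.4, which consists of $O(\log^mN)$ instances of size at most $N$. For the width bound, solve each instance with PANDA. ∎

## B Missing Details from Section 5

**Proof of Theorem 5.1.** Write all values of $\mathbf B$ with the same number of bits and put $\mathbf D=\operatorname{dec}(\mathbf B)$. This is a legal input because $Q$ is self-join-free. As $\mathbf B$ is uniform, decoding is injective on each relation, and Lemma 4.2 gives the equivalence.

An algorithm for $Q$ can decode each tuple when it reads it. It therefore decides $Q_\sigma$ with a constant-factor slowdown. ∎

If closed intervals are required, replace each cell $[l,r)$ by $[l,r-2^{-L}]$, where $L$ is the largest level used. All endpoints are multiples of $2^{-L}$, so the same sets of intervals intersect.

## C Missing Details from Section 6

The *support* of a copy $X_i$ is the set $\{e\in\mathcal E_X:\sigma(e,X)\ge i\}$ of hyperedges that receive it. The copies of one variable have nested supports.

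### C.1 Proof of Theorem 6.2

Suppose that $\mathcal H$ has a Berge cycle $(e^1,X^1,\dots,e^n,X^n)$ with $n\ge3$. Choose $\sigma$ so that $e^i$ and $e^{i+1}$ are the last two hyperedges for $X^i$. The penultimate copy $Y^i$ of $X^i$ then has support exactly $\{e^i,e^{i+1}\}$. A join tree of $\mathcal H_\sigma$ would have to link each of these $n$ pairs, and would contain a cycle. So $\mathcal H$ is not $\iota$-acyclic.

Conversely, suppose that some $\mathcal H_\sigma$ has no join tree. Take a tree on its hyperedges that maximises the sum of $|f\cap f'|$ over its links $ff'$. Since this is not a join tree, it has a path $f_0,\dots,f_r$ such that some vertex $v$ lies in both ends but not in every node. Choose a shortest such path. Then $r\ge2$ and $v$ lies in no inner node.

Call a vertex *local* if it lies in some node of the path but not in both ends. By the choice of a shortest path, the nodes of the path containing a local vertex are consecutive. Call this subpath its *span*.

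Every link $f_{i-1}f_i$ lies in a span. Otherwise $f_{i-1}\cap f_i\subseteq(f_0\cap f_r)\setminus\{v\}$, and exchanging that link for $f_0f_r$ would increase the sum.

Choose a minimal set of local vertices $u_1,\dots,u_q$ whose spans cover all links of the path. No span is the whole path, so $q\ge2$. No chosen span contains another, so we can number them with both their left and their right ends strictly increasing. Let the right ends have indices $0<c_1<\dots<c_q=r$, and put $c_0=0$. Since all links are covered, $u_h$ lies in both $f_{c_{h-1}}$ and $f_{c_h}$. Hence
$$(f_{c_0},u_1,f_{c_1},\dots,u_q,f_{c_q},v)$$
is a Berge cycle in $\mathcal H_\sigma$ of length $q+1\ge3$.

Its vertices have pairwise incomparable supports. For two of the $u_h$, this holds because neither span contains the other. For $u_h$ and $v$, it holds because $u_h$ lies in an inner node and misses an end. They are therefore copies of distinct variables. Replacing each copy by its variable, and each hyperedge by its original, gives a Berge cycle of the same length in $\mathcal H$. ∎

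### C.2 Proof of Theorem 6.3

The first claim follows from Theorem 4.6 and Yannakakis's algorithm.

For the second, Theorem 6.2 gives a Berge cycle of length $n\ge3$. Take $\sigma$ and $Y^1,\dots,Y^n$ as in Appendix C.1, and put $Y^0=Y^n$. Of these copies, the atom for $e^i$ contains exactly $Y^{i-1}$ and $Y^i$. Atoms outside the cycle contain none.

Given an instance of $S_1(A,B)\wedge S_2(B,C)\wedge S_3(C,A)$, fill the columns $(Y^{i-1},Y^i)$ of the atom for $e^i$ with $S_i$ if $i\le3$. For $i>3$, use the identity relation on the $A$-values of $S_1$. Put $0$ in all other columns, and give each remaining atom one all-zero tuple.

This database for $Q_\sigma$ is built in linear time. The identity relations force $Y^3=\dots=Y^n=Y^0$, so $Q_\sigma$ is true exactly when the triangle query is. Theorem 5.1 completes the reduction. ∎
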